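# A Short Proof of the Risk Theorem for Binned Gaussian Kernel Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Shi and Yu (2006) states that periodic Gaussian kernel regularization, applied to $m$ bin means of $n$ observations, has the same optimal maximum risk over a $k$-th order Sobolev ellipsoid as the unbinned method. We give a short, self-contained proof for every real $k\ge1$, with the exact constant and with the lower bound taken over all tuning parameters. On each class of frequencies modulo $m$ the estimator has rank one, and its bias is bounded by one convex combination and the Cauchy–Schwarz inequality.

The original statement also asserts that $O(kn^{1/(2k+1)})$ bins suffice. This is false for $k>2$. We show that the necessary and sufficient order is $n^{\max(1,k/2)/(2k+1)}$, which still gives linear computing cost.

KEY WORDS: Aliasing, Asymptotic minimax risk, Binning, Gaussian reproducing kernel, Regularization, Sobolev space.

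## 1 Introduction

Kernel regularization estimates a function $f$ from observations

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

by minimizing the residual sum of squares plus a multiple of a squared reproducing kernel Hilbert space norm (Wahba 1990). A direct solution takes $O(n^3)$ operations. Replacing the data by $m$ bin means lowers this to $O(n+m^3)$.

For the periodic Gaussian kernel without binning, Lin and Brown (2004) found that the best maximum risk over the Sobolev ellipsoid $H^k(Q)$ is asymptotic to

$$R_*=(2k+1)k^{-2k/(2k+1)}Q^{1/(2k+1)}n^{-2k/(2k+1)}.\tag{2}$$

Lin and Reimherr (2025) obtain the rate on more general domains, also without binning. The main theorem of Shi and Yu (2006, Theorem 5) gives the value (2) for the binned estimator, and theirs is the only earlier argument for it that we know. It diagonalizes both Gram matrices, computes the binning matrix between the two eigenbases in several parity cases, expands the bias into five sums, and then uses variance and bias asymptotics from Lin and Brown.

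In this paper we group the frequencies by their residue modulo $m$ before making any estimate. The groups do not interact, so there are no cross terms between them and no parity cases. Neither the $n\times n$ Gram matrix nor any earlier risk formula is needed.

The grouping itself is classical for periodic splines (Wahba 1990) and for interpolation by translates (Locher 1981). The factor $w_l$ below appears in the appendix of Shi and Yu. A second order binning bias is familiar in density estimation (Hall and Wand 1996), and our dimension count is the standard one for $n$-widths (Pinkus 1985).

Section 2 fixes the notation and explains which clause of the original statement must be corrected. Section 3 gives an exact formula for the risk. Section 4 proves the main theorem (Theorem 1), determines the number of bins, and treats the infinite order Sobolev space. Section 5 is a summary. The upper bound in Theorem 1 uses only Propositions 1 and 2.

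## 2 Periodic Gaussian Kernel Regularization on Bins

### 2.1 Nonparametric Regression

In (1), let $x_i=(i-\frac12)/n$ and let the $\epsilon_i$ be independent $N(0,1)$. Suppose $n=mp$, and divide the design into $m$ bins of $p$ consecutive points. Bin $j$ has center $\bar x_j=(j-\frac12)/m$ and mean response $\bar y_j$. The case $m=n$ is the unbinned method.

Put $e_l(x)=\exp\{2\pi\mathrm i\,l(x-\bar x_1)\}$ for $l\in\mathbb Z$. With this phase, $e_l(\bar x_j)$ depends only on $l$ modulo $m$. The periodic Gaussian kernel is

$$K(s,t)=\sum_{l\in\mathbb Z}\rho_l\,e_l(s)\overline{e_l(t)},\qquad \rho_l=e^{-l^2\omega^2/2}\quad(l\ne0).\tag{3}$$

Both $\rho_0=1$ and $\rho_0=2$ occur in Shi and Yu, and our proofs cover both. For $\omega,\lambda_B>0$ the binned estimator is

$$\hat f=\sum_{j=1}^m\hat c_jK(\cdot,\bar x_j),\qquad \hat c=(G+\lambda_BI)^{-1}\bar y,\qquad G_{jj'}=K(\bar x_j,\bar x_{j'}).\tag{4}$$

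For $f=\sum\theta_le_l$ write $|f|_\gamma^2=\sum\gamma_l|\theta_l|^2$. The real functions with $|f|_\gamma^2\le Q$ form $H^k(Q)$ when $\gamma_l=1+|l|^{2k}$, $k\ge1$. They form $H^\infty_\omega(Q)$ when $\gamma_l=e^{l^2\omega^2/2}$, in which case $\omega$ is fixed. The maximum risk over either ellipsoid is

$$R=\sup_{|f|_\gamma^2\le Q}E\|\hat f-f\|^2,\qquad \|g\|^2=\frac1n\sum_{i=1}^n|g(x_i)|^2 .$$

This is the sum of variance and squared bias that Shi and Yu analyze. Limits are taken as $n\to\infty$, and the tuning parameters may depend on $n$.

### 2.2 Asymptotic Properties

Set $\tau=\lambda_B/m$. When $\tau<1$, define the cutoff frequency

$$N=\omega^{-1}\{2\log(1/\tau)\}^{1/2},\qquad\text{so that}\quad\rho_l=\tau^{l^2/N^2}\quad(l\neq0).\tag{5}$$

Let $N_*=(knQ)^{1/(2k+1)}$. The function $2x/n+Qx^{-2k}$ on $x>0$ is smallest at $x=N_*$, where it equals $(2k+1)QN_*^{-2k}=R_*$.

In this notation, Theorem 5 of Shi and Yu asserts that $\inf_{m,\omega,\lambda_B}R\sim R_*$ over $H^k(Q)$. It adds that this value is attained when $N\sim N_*$, $m/n\to0$ and $m>N$. We prove the first assertion as stated.

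The condition $m>N$ is too weak, as Theorem 2 will show. It misses a constant factor when $k\le2$ and a power of $n$ when $k>2$. The power is lost in the proof of their Theorem 3, where $w_l$ is replaced by its limit $1$ although the error is of order $m^{-2}$. Theorem 1 uses a condition of the smallest possible order.

## 3 The Block Structure of the Binned Smoother

Label the residue classes modulo $m$ by the integers $-m/2<r\le m/2$. The other members of class $r$ are $r\pm hm$, $h\ge1$, and they satisfy $|r\pm hm|\ge(2h-1)m/2\ge|r|$. Define

$$d_r=\sum_{l\equiv r}\rho_l,\qquad t_r=d_r-\rho_r,\qquad a_r=\frac{\rho_r}{\tau+\rho_r},\qquad \psi_r=\frac1{\tau+d_r}\sum_{l\equiv r}\rho_le_l .$$

Since $\|e_l\|=1$, the triangle inequality gives

$$\|\psi_r\|\le\frac{d_r}{\tau+d_r},\qquad \|\psi_r-a_re_r\|\le\frac{2t_r}{\tau+d_r}.\tag{6}$$

The $p$ offsets $u$ of the design points from their bin center are symmetric about $0$ and have mean square $(1-p^{-2})/(12m^2)$. Let $w_l=p^{-1}\sum_u\cos(2\pi lu)$. From $1-\cos z\le z^2/2$,

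$$|w_l|\le1,\qquad 0\le1-w_l\le\frac{\pi^2l^2}{6m^2}.\tag{7}$$

Write $Sf=E\hat f$, and extend $S$ linearly to complex $f$.

**Proposition 1** *We have $Se_l=w_l\psi_r$ for $l\equiv r$. Moreover $R=V+QB^2$, where*

$$V=\frac1n\sum_r\|\psi_r\|^2,\qquad B=\sup_{|f|_\gamma=1}\|f-Sf\|.$$

*The supremum is over complex $f$. It is unchanged if the frequencies of $f$ are required to lie in a single class.*

The propositions are proved in the appendix.

## 4 The Risk of Binned Gaussian Kernel Regularization

### 4.1 Variance and Bias

Within class $r$, the smoother is nearly $a_r$ times the trigonometric interpolant of the bin means. Its error is therefore nearly a convex combination of the error of the zero function and the error of that interpolant. These are the two terms in (8).

**Proposition 2** *If $\tau\to0$, then $nV\le1+(2+o(1))N$. If also $m\ge7N$, then over $H^k(Q)$, with $\kappa=\min(k,2)$,*

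$$B\le\max_r\left\{(1-a_r)\gamma_r^{-1/2}+a_r(7/m)^\kappa\right\}+O(\tau+n^{-1/2}).\tag{8}$$

*Over $H_\omega^\infty(Q)$, (8) holds with $O(m^{-2})$ in place of $(7/m)^\kappa$.*

We turn to lower bounds, which hold for both ellipsoids. Binning causes two kinds of bias that no tuning can remove.

**Proposition 3** *For all $\omega$ and $\lambda_B$:*

*(a) $B^2\ge1/\gamma_{\lceil m/2\rceil}$ if $m+1<n$;*

*(b) $B^2\ge1/(4\gamma_1m^4)$ if $2\le m<n$.*

The next result says that no consistent tuning does better than a truncated Fourier series.

**Proposition 4** *Suppose $R\to0$. Then $\tau\to0$ and $M=\min(N,m/2)\to\infty$. For each fixed $\delta\in(0,1)$,*

$$nV\ge(2-o(1))M,\qquad B^2\ge(1-o(1))/\gamma_{\lceil(1+\delta)M\rceil}.$$

### 4.2 Asymptotic Rates in Finite Order Sobolev Spaces

**Theorem 1** *Let $k\ge1$ and $Q>0$. Over $H^k(Q)$,*

$$\inf_{m,\omega,\lambda_B}R\sim(2k+1)k^{-2k/(2k+1)}Q^{1/(2k+1)}n^{-2k/(2k+1)}.$$

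*This value is attained asymptotically whenever*

$$\frac{\log(m/\lambda_B)}{\omega^2}\sim\frac{(knQ)^{2/(2k+1)}}2,\qquad \tau N^k\to0,\qquad m\ge7N^{\max(1,k/2)}.\tag{9}$$

The first condition says that $N\sim N_*$. It implies the second when $\omega$ is fixed or bounded away from zero, because $\tau=e^{-\omega^2N^2/2}$. If $\omega$ may shrink, a condition of this kind is unavoidable, since constant functions have bias of order $\tau$.

Proof: Assume (9), put $\eta=\tau N^k$, and fix $\delta\in(0,1)$. In (8) we have $(7/m)^\kappa\le N^{-k}$ and $\tau+n^{-1/2}=o(N^{-k})$.

If $|r|\ge(1-\delta)N$, the expression in braces is a convex combination of two numbers, each at most $(1-\delta)^{-k}N^{-k}$.

For the remaining $r$, convexity gives $N^s\le1+sN$ for $0\le s\le1$, and hence

$$\tau^{1-s}\le\eta^{1-s}(1+sN)^kN^{-k}.\tag{10}$$

Taking $s=|r|/N<1-\delta$, we get

$$1-a_r\le\tau/\rho_r\le\tau^{1-s^2}\le\tau^{1-s}\le\eta^\delta2^k\gamma_r^{1/2}N^{-k}.$$

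For these $r$ the expression in braces is therefore at most $(1+2^k\eta^\delta)N^{-k}$. Since $\eta\to0$ and $\delta$ is arbitrary, $B\le(1+o(1))N^{-k}$. Consequently

$$R\le(1+o(1))(2N/n+QN^{-2k})\sim R_* .$$

The conditions (9) can be met for every large $n$, because $N_*^{\max(1,k/2)}=o(n)$.

Conversely, take any sequence of parameters with $R\to0$. Proposition 4 gives

$$R\ge(1-o(1))\{2M/n+Q(1+\delta)^{-2k}M^{-2k}\}\ge(1-o(1))(1+\delta)^{-2k}R_* .$$

Apply this to parameters whose risk is within $1/n$ of the infimum, and let $\delta\downarrow0$. □

### 4.3 The Number of Bins

The order of $m$ in (9) cannot be lowered. We also record what survives under the original condition $m>N$.

**Theorem 2** *Consider $H^k(Q)$ with $m<n$.*

*(a) If $R=O(R_*)$, then $m\ge cN_*^{\max(1,k/2)}$ for some $c>0$.*

*(b) If $m\sim N_*$, then $\liminf R/R_*\ge4^k/(2k+1)>1$.*

*(c) If $k\le2$, the first two conditions in (9) together with $m>N$ give $R=O(R_*)$.*

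Proof: If $R=O(R_*)$, then $B^2=O(N_*^{-2k})$. The two parts of Proposition 3 give $m\ge cN_*$ and $m\ge cN_*^{k/2}$, proving (a). If $m\sim N_*$, Proposition 3(a) gives $R\ge(1-o(1))4^kQN_*^{-2k}$, proving (b). Part (c) is proved in the appendix. □

For example, with $k=3$ and $m$ of order $n^{1/7}$, the risk is at least of order $n^{-4/7}$, whereas $R_*$ is of order $n^{-6/7}$. A single sinusoid of frequency one is responsible.

The smaller number of bins does suffice after a Fourier version of Sheppard's correction for grouping.

**Theorem 3** *Before applying (4), divide the $r$-th discrete Fourier coefficient of $\bar y$ by $w_r$, for $-m/2<r\le m/2$. Assume the first two conditions in (9) and $m\ge10N$. For every $k\ge1$, the maximum risk of the resulting estimator over $H^k(Q)$ is at most*

$$(1+o(1))\left(1-\frac{\pi^2N^2}{6m^2}\right)^{-2}R_*\le(1.04+o(1))R_* .$$

The proof is in the appendix.

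### 4.4 The Infinite Order Sobolev Space

The same propositions give the risk formula in Theorem 4 of Shi and Yu. Here too the stated number of bins, $O(\sqrt{\log n})$, must be raised.

**Theorem 4** *Over $H^\infty_\omega(Q)$,*

$$\inf_{m,\lambda_B}R\sim R_\infty:=2\sqrt2\,\omega^{-1}n^{-1}(\log n)^{1/2}.$$

*This value is attained asymptotically when $\log(1/\tau)\sim\log n$, $\tau=o(R_\infty)$ and $m^{-4}=o(R_\infty)$. If $m<n$, the last condition is necessary.*

Proof: Under these conditions $2N/n\sim R_\infty$, and $m\ge7N$ for large $n$. Also $(1-a_r)^2/\gamma_r\le\tau/(\rho_r\gamma_r)\le\tau$. Proposition 2 gives $V\le(1+o(1))R_\infty$ and $B^2=O(\tau+m^{-4}+n^{-1})=o(R_\infty)$.

Conversely, suppose $R=O(R_\infty)$. The bias bound in Proposition 4 forces $M\ge(1-o(1))\omega^{-1}(2\log n)^{1/2}$, so $V\ge(1-o(1))R_\infty$. Hence $R\sim R_\infty$ requires $B^2=o(R_\infty)$. When $m<n$, Proposition 3 then gives $m^{-4}=o(R_\infty)$. □

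## 5 Summary

The binned smoother splits into $m$ orthogonal blocks of rank one, and its exact asymptotic risk follows from elementary bounds on a single block. Binning preserves the constant of Lin and Brown for every $k\ge1$. The number of bins needed is of order $n^{1/(2k+1)}$ for $k\le2$ and $n^{k/(4k+2)}$ for $k>2$. When $m$ is a divisor of $n$ of this order, $m^3=O(n)$ for $k=1$ and $m^3=o(n)$ for $k>1$. The linear computing cost claimed by Shi and Yu therefore stands.

## Appendix

**Proof of Proposition 1:**

The vectors $v_r=(e_r(\bar x_j))_{j=1}^m$ form an orthogonal basis of $\mathbb C^m$, and each has squared length $m$. By (3),

$$\sum_jK(x,\bar x_j)e_r(\bar x_j)=m\sum_{l\equiv r}\rho_le_l(x).$$

Thus $Gv_r=md_rv_r$, and (4) maps the data vector $v_r$ to $\psi_r$. For $l\equiv r$ the bin means of $e_l$ form the vector $w_lv_r$, so $Se_l=w_l\psi_r$.

The binned noise has covariance $p^{-1}I$. Its coordinates in the basis $(v_r)$ are therefore uncorrelated with variance $1/n$, which gives the variance term $V$.

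Both $\|f-Sf\|^2$ and $|f|_\gamma^2$ add over the real and imaginary parts of $f$, so allowing complex $f$ does not change their largest ratio. They also add over classes. Indeed $S$ preserves each class, and $e_l,e_{l'}$ are orthogonal on the design unless $n$ divides $l-l'$, in which case so does $m$. All the series converge absolutely because $\sum1/\gamma_l<\infty$. □

**Proof of Proposition 2:**

By (6), $\|\psi_r\|^2\le\min(1,d_r/\tau)\le\sum_{l\equiv r}\min(1,\rho_l/\tau)$. Sum over $r$, compare with an integral, and use $z^2-1\ge2(z-1)$:

$$nV\le1+2N+2\int_N^\infty\tau^{x^2/N^2-1}dx\le1+2N+\frac N{\log(1/\tau)}.$$

For the bias, take $f=\sum_{l\equiv r}\theta_le_l$ with $|f|_\gamma=1$. Then $Sf=c\psi_r$, where $c=\sum w_l\theta_l=O(1)$. Here and below the $O$-terms are uniform in $r$ and $f$. Since $m\ge7N$, we have $t_r\le2\sum_{h\ge1}\tau^{2h}=O(\tau^2)$. By (6),

$$\|f-Sf\|\le\|f-a_rce_r\|+O(\tau)\le(1-a_r)\|f\|+a_r\|f-ce_r\|+O(\tau).$$

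It remains to bound the last two norms.

The $e_l$ with $|l|<n/2$ are orthonormal on the design, and $\sum_{|l|\ge n/2}|\theta_l|=O(n^{-1/2})$ by Cauchy–Schwarz. As $\gamma_l\ge\gamma_r$ throughout the class,

$$\|f\|\le\gamma_r^{-1/2}+O(n^{-1/2}).\tag{11}$$

Next, $\|f-ce_r\|\le(1-w_r)|\theta_r|+2\sum_{l\ne r}|\theta_l|$. We have $\gamma_l\ge|l|^{2\kappa}$, and (7) gives $1-w_r\le(2|r|/m)^\kappa$. Cauchy–Schwarz yields

$$\|f-ce_r\|^2\le\Big(\frac2m\Big)^{2\kappa}\Big\{1+8\sum_{h\ge1}(2h-1)^{-2}\Big\}=(1+\pi^2)\Big(\frac2m\Big)^{2\kappa}\le\Big(\frac7m\Big)^{2\kappa}.\tag{12}$$

This proves (8). For $H_\omega^\infty(Q)$, use $l^4=O(\gamma_l)$ in the last step. □

**Proof of Proposition 3:**

(a) The trigonometric polynomials of degree at most $\lceil m/2\rceil$ form a space of dimension greater than $m$. Some nonzero $f$ in it has all bin means zero, so $Sf=0$. Its degree is less than $n/2$, so $\|f\|^2\ge|f|_\gamma^2/\gamma_{\lceil m/2\rceil}$.

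(b) The offsets satisfy $|u|<1/4$, so $w_1>0$ and $1-\cos2\pi u\ge8u^2$. Since $p\ge2$ and every $\|\psi_r\|\le1$,

$$\|e_1-Se_1\|\ge1-w_1\ge\frac{8(1-p^{-2})}{12m^2}\ge\frac1{2m^2}.\qquad□$$

**Proof of Proposition 4:**

We first show that $\tau+t_0\to0$. The constant function gives $B\ge\|1-\psi_0\|\ge\tau/(\tau+d_0)$.

Suppose $p\ge2$. The design mean of $e_{hm}$ vanishes unless $p$ divides $h$. By monotonicity of the $\rho_{hm}$, the nonzero multiples of $p$ carry at most half of $t_0$. Taking the design mean of $1-\psi_0$ gives $B\ge\frac12t_0/(\tau+d_0)$.

Suppose $p=1$. Then $\|\psi_r\|=d_r/(\tau+d_r)$. Every class meets each interval $((h-1)m,hm]$, $h\ge1$, and its mirror image, so $d_r\ge t_0$. Hence $V^{1/2}\ge t_0/(\tau+d_0)$.

In both cases $R\to0$ implies $(\tau+t_0)/(\tau+t_0+\rho_0)\to0$. Thus $\tau\to0$ and $\rho_m\le t_0\to0$.

For the variance, use (6) and $(r\pm hm)^2-r^2\ge hm^2(1-2|r|/m)$. For $|r|<m/2$ they give

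$$\|\psi_r-e_r\|\le\frac{\tau+2t_r}{\rho_r}\le\tau^{1-r^2/N^2}+4\sum_{h\ge1}\rho_m^{\,h(1-2|r|/m)}.\tag{13}$$

This tends to zero uniformly for $|r|\le(1-\delta)M$. Hence $nV\ge(1-o(1))\{2(1-\delta)M-1\}$, and in particular $M=o(n)$.

For the bias, let $J=\lceil(1+\delta)M\rceil$. If $2J\ge m$, then $m=o(n)$ and Proposition 3(a) gives $B^2\ge1/\gamma_J$. If $2J<m$, then $M=N$, and on each side of zero the $h$-th member of class $J$ has absolute value at least $hJ$. Therefore

$$\|Se_J\|\le d_J/\tau\le2\tau^{-1}\sum_{h\ge1}\tau^{(1+\delta)h}\to0,$$

and $B^2\ge(1-o(1))/\gamma_J$.

Finally, $B\to0$ forces $M\to\infty$. Letting $\delta\downarrow0$ in the variance bound completes the proof. □

**Proof of Theorem 2(c):**

The variance bound in Proposition 2 and the estimates (11) and (12) hold for every $m$. Take $f$ and $c$ as in that proof. Since $\kappa=k$ and $m>N$, we have $\|f-ce_r\|=O(N^{-k})$, and so $|c|\le\gamma_r^{-1/2}+O(N^{-k})$. As $\|\psi_r-e_r\|\le2$,

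$$\|f-Sf\|\le\gamma_r^{-1/2}\|\psi_r-e_r\|+O(N^{-k}).$$

This is $O(N^{-k})$ for $|r|\ge N/4$. For $|r|<N/4$, use $\rho_m\le\tau$ in (13), and then (10) with $s=2|r|/N$:

$$\|\psi_r-e_r\|=O(\tau^{1-2|r|/N})=O(\gamma_r^{1/2}N^{-k}).$$

Thus $B=O(N^{-k})$. □

**Proof of Theorem 3:**

By (7), $w_r>1/2$. The correction replaces $\psi_r$ by $\psi_r/w_r$ in Proposition 1. In the proof of Proposition 2 we now have $c=\theta_r+\sum_{l\ne r}(w_l/w_r)\theta_l$. Using $\gamma_l\ge|l|^{2k}$, we may replace (12) by

$$\|f-ce_r\|\le3\sum_{l\ne r}|\theta_l|\le\frac{3\pi}2\Big(\frac2m\Big)^k\le N^{-k}.$$

The proof of Theorem 1 then gives $B\le(1+o(1))N^{-k}$.

In $nV$, the classes with $|r|\le N$ contribute at most $(2N+1)\{1-\pi^2N^2/(6m^2)\}^{-2}$, by (7). The others contribute at most $4\sum_{|l|>N}\rho_l/\tau$, which is $o(N)$ by the integral bound in the proof of Proposition 2. Adding variance and squared bias gives the result. □
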